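# When Sampling Helps Motif-based Graph Partitioning: Faster Weight Estimation and Conditional Dichotomies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Motif-based graph partitioning weights each edge by the number of induced copies of a motif that contain it. We ask which motifs allow all these weights to be estimated, within a factor 1 ± ε, faster than they can be computed exactly. Fix a connected motif on k ≥ 3 vertices, and let the graph have m edges. For every motif except the clique we give a randomized Õ(m^((k−1)/2)/ε²)-time algorithm. For twin-free motifs with k ≥ 10, which include almost all large motifs, the time drops to Õ(m^((k−2)/2)/ε²). Under the combinatorial clique hypothesis, combinatorial algorithms need m^(k/2−o(1)) time for the exact weights of any motif, and also for estimating clique weights. On graphs of bounded degeneracy we obtain near-linear time for every motif with no induced cycle of length at least six. Under the triangle hypothesis, no other motif admits this when vertices may carry polynomially bounded weights. The estimates preserve every cut, so they can be passed to any partitioning kernel.**

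## I. Introduction

Motif-based graph partitioning (MGP) looks for clusters that keep the copies of a small pattern together [2], [3]. It runs in two steps. First, each edge receives a weight equal to the number of motif instances that contain it. Second, an ordinary partitioning kernel is applied to the weighted graph. The first step usually dominates the cost.

Huang, Li, Bao and Li [1] proposed to replace exact weights by sampled ones, and they observed large speedups. Their guarantee is additive, and their sample bound grows with the inverse square of the smallest sampling probability. When instances are rare, this bound exceeds the cost of enumeration. Their work therefore leaves a basic question open: *for which motifs is estimating the weights inherently cheaper than computing them?*

We study this question under a strong requirement. Every edge must receive a relative (1 ± ε) estimate, even an edge that lies in one instance or in none. Table I lists the results.

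**TABLE I: Estimating all edge weights for a fixed connected motif on k ≥ 3 vertices.** Running times are multiplied by ε⁻². (C) marks bounds for combinatorial algorithms under the clique hypothesis, (T) assumes the triangle hypothesis, and (W) uses vertex weights. A long hole is an induced cycle of length at least six, and τ is the dag treewidth of the motif.

| Graph | Motif | Our algorithm | Lower bound for estimation |
|---|---|---|---|
| any | complete | no gain | $m^{k/2-o(1)}$ (C) |
| any | not complete | $\tilde O(m^{(k-1)/2})$ | matching if $k\le4$ or the motif contains $K_{k-1}$ (C) |
| any | twin-free, $k\ge10$ | $\tilde O(m^{(k-2)/2})$ | $m^{k/2-O(\log k)}$ for almost all motifs (C, W) |
| degeneracy $d$ | no long hole | $\tilde O(d^km)$ | linear |
| degeneracy $d\ge k$ | has a long hole | $\tilde O(d^km^{\tau})$ | $m^{1+\Omega(1)}$ (T, W) |

Our contributions are as follows.

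1. We reduce the estimation of all weights to $\tilde O(\varepsilon^{-2})$ Boolean tests that are shared by all edges (Section III).
2. We implement these tests on arbitrary graphs (Section IV). Exact weights are as hard as $k$-clique for every motif. Hence, under (C), estimation is polynomially cheaper exactly when the motif is not complete. To our knowledge, our two bounds are new for general $k$ even for combinatorially detecting one induced copy.
3. We implement the tests on graphs of small degeneracy (Section V) and prove a converse (Section VI). Under (T), this identifies the motifs with near-linear estimation on vertex-weighted graphs of bounded degeneracy. They include all trees and all connected chordal graphs. For trees, exact counting needs an exponent that grows with $k$ unless the Exponential Time Hypothesis fails [17].

## II. Problem Formulation

The graph $G$ is simple and undirected, with $n$ vertices, $m$ edges and no isolated vertex. Each vertex $v$ has a positive integer weight $a_v\le n^{O(1)}$. The setting of [1] is the *unweighted* case $a\equiv1$. The motif $Q$ is a fixed connected graph on $k\ge3$ vertices.

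**Definition 1** (Instance and Edge Weight). An instance is a set $I$ of $k$ vertices that induces a graph isomorphic to $Q$. Its weight is $a(I)=\prod_{v\in I}a_v$. The weight $w_e$ of an edge $e$ is the total weight of the instances that contain $e$.

**Definition 2** (Estimate). An ε-estimate is a vector $\hat w$ with $|\hat w_e-w_e|\le\varepsilon w_e$ for every edge $e$.

**Definition 3** (Twins and Degeneracy). Two vertices are twins if exchanging them, and fixing all others, is an automorphism. A graph has degeneracy at most $d$ if its vertices can be ordered so that each has at most $d$ later neighbors, called its out-neighbors.

The notation $\tilde O$ hides factors polylogarithmic in $n$, whose degree may depend on $k$. "With high probability" (w.h.p.) means with probability $1-n^{-c}$ for any prescribed constant $c$. Logarithms are binary. We assume $n^{-k}\le\varepsilon\le1/2$, since for smaller ε enumeration meets our bounds.

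We interpret our reductions through two standard hypotheses.

- The *clique hypothesis* says that for all $t\ge3$ and $\delta>0$, no combinatorial algorithm detects a $t$-clique in time $O(n^{t-\delta})$. As usual, "combinatorial" informally excludes fast matrix multiplication.
- The *triangle hypothesis* says that for some $\delta>0$, no algorithm of any kind detects a triangle in time $O(m^{1+\delta})$.

Both are assumed for randomized algorithms. We use fast matrix multiplication only in Theorem 3(iii).

## III. Sampling-based Estimation

### A. Sampling with Shared Tests

Color the vertices with $k$ colors [5], giving classes $V_1,\dots,V_k$. An edge between $V_1$ and $V_2$ is a *root*. For a root $e$, let $\mathcal F_e\subseteq V_3\times\dots\times V_k$ be the set of tuples that complete $e$ to an instance.

A *box* is a product $X_3\times\dots\times X_k$ with $X_i\subseteq V_i$. A *box test* reports, for all roots $e$ at once, whether $\mathcal F_e$ meets a given box. We can afford few tests, so no test may be tailored to a single root.

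**Finding Heavy Vertices.** Put $\lambda=\lceil\log n\rceil$ and $\kappa=2(\lambda+1)$. To *thin* a box, choose an independent uniform $j_i\in\{0,\dots,\lambda\}$ for each coordinate $i$, and keep each vertex of $X_i$ independently with probability $2^{-j_i}$. The first lemma is a form of an argument in [6].

**Lemma 1.** *Let $\mathcal A$ be a nonempty set of $t$-tuples, and thin its $t$ coordinates. With probability at least $\kappa^{-t}$, some tuple is kept and $2^{\sum j_i}\ge|\mathcal A|\kappa^{-t}$.*

*Proof.* The case $t=0$ is trivial. Otherwise, let $d_1\ge d_2\ge\cdots$ count the tuples through the vertices of the first coordinate. The $n$-th harmonic number is at most $\lambda+1$, so some $h$ has $hd_h\ge|\mathcal A|/(\lambda+1)$.

With probability $1/(\lambda+1)$, the first exponent is $j=\lfloor\log h\rfloor$. One of the first $h$ vertices is then kept with probability at least $1/2$. It lies in at least $d_h\ge|\mathcal A|/(\kappa2^j)$ tuples. Apply induction to the remaining coordinates of these tuples. □

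A vertex is *δ-heavy* for a root $e$ and a box $B$ if $\mathcal F_e\cap B$ is nonempty and at least a δ fraction of its tuples contain that vertex.

**Lemma 2.** *For any box $B$, $\tilde O(1/\delta)$ box tests give each root a list of $\tilde O(1/\delta)$ vertices that w.h.p. contains all its δ-heavy vertices.*

*Proof.* Fix a coordinate $i$ and thin $B$. For each bit position of the vertex names and each bit value, test the thinned box with coordinate $i$ restricted accordingly. The answers tell each root whether its surviving tuples use exactly one vertex in coordinate $i$, and if so which. The root adds that vertex to its list.

Let $x\in X_i$ be δ-heavy for $e$. Put $\mathcal F=\mathcal F_e\cap B$ and $t=k-3$. First thin the $t$ coordinates other than $i$. By Lemma 1, with probability at least $\kappa^{-t}$, a tuple through $x$ survives and $2^{\sum j}\ge\delta|\mathcal F|\kappa^{-t}$.

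For any exponents satisfying this inequality, the expected number of survivors in $\mathcal F$ is at most $\kappa^t/\delta$. Put $M=2\kappa^{2t}/\delta$. By Markov's inequality, with probability at least $\kappa^{-t}/2$ the survivors use $q\le M$ vertices in coordinate $i$, one of which is $x$.

Now thin coordinate $i$. With probability $1/(\lambda+1)$ we have $j_i=\lceil\log q\rceil$. In that case $x$ is the only one of these $q$ vertices kept with probability at least $1/(6M)$. Hence $\tilde O(1/\delta)$ repetitions for each coordinate suffice. □

**Weighting the Samples.** We cannot compute the probability of discovering a given tuple. Algorithm 1 avoids this by giving each tuple its own stopping rule. The tuple is repeatedly exposed to deletion with probability $1/2$, and its weight doubles each time it survives. It stops once all its vertices are listed.

> **Algorithm 1: Sampling inside a box $B$**
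>
> 1. Set $R=3k\lambda+2$ and $\delta=1/R$.
> 2. Give each vertex $x$ an independent level $g(x)\ge0$ with $\mathbb P[g(x)\ge j]=2^{-j}$.
> 3. For each $\ell\in\{0,\dots,R\}^{k-2}$, let $B(\ell)$ be the sub-box of $B$ that keeps the vertices of level at least $\ell_i$ in coordinate $i$. Apply Lemma 2 to it with fresh randomness, obtaining lists $L_e(\ell)$.
> 4. For each root $e$ and each $I\in\mathcal F_e\cap B$, define $Z_I$ by starting at $\ell=0$ and doing the following for $t=0,\dots,R-1$.
>    - If $I\notin B(\ell)$, stop with $Z_I=0$.
>    - If all vertices of $I$ are in $L_e(\ell)$, stop with $Z_I=2^t$.
>    - Otherwise increase $\ell_i$ by one, where $i$ is the first coordinate in which the vertex of $I$ is unlisted.
>
>    If the loop ends without stopping, set $Z_I=0$.

Step 4 does not enumerate $\mathcal F_e$. A tuple with $Z_I>0$ lies within one list, so each root has only $\tilde O(1)$ candidates. We check each candidate against $G$ and simulate its loop. In total, Algorithm 1 uses $\tilde O(1)$ box tests and $\tilde O(m)$ further time.

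### B. Theoretical Analysis

In the analysis, we replace any list that misses a heavy vertex by the true set of heavy vertices. W.h.p. this changes nothing in the whole execution.

**Lemma 3.** *Let $\mathcal F=\mathcal F_e\cap B$. Every $I\in\mathcal F$ satisfies $1-n^{-2k}\le\mathbb E[Z_I]\le1$. Moreover, $\mathbb E[(\sum_{I\in\mathcal F}Z_I)^2]=\tilde O(|\mathcal F|^2)$.*

*Proof.* Fix $I$. Let $A_t$ be the event that its loop makes $t$ increments and $I$ lies in the resulting box. On $A_t$, let $N_t\ge1$ be the number of tuples of $\mathcal F$ in that box.

Given the boxes and lists visited so far, the next increment keeps each remaining vertex of one coordinate independently with probability $1/2$. Thus
$$2^{t+1}\mathbb P[A_{t+1}]=2^t\mathbb P[A_t]-2^t\mathbb P[Z_I=2^t].$$
Summing over $t<R$ gives $\mathbb E[Z_I]=1-2^R\mathbb P[A_R]$.

The vertex of $I$ in the chosen coordinate is unlisted, so it lies in fewer than $\delta N_t$ tuples. Given that it survives, the expected value of $N_{t+1}$ is at most $(1+\delta)N_t/2$. Therefore $\Phi_t=4^t\,\mathbb E[N_t\mathbb 1_{A_t}]$ satisfies
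$$\Phi_{t+1}\le4\cdot\tfrac12\cdot\tfrac{1+\delta}2\,\Phi_t=(1+\delta)\Phi_t .$$
Since $\Phi_0=|\mathcal F|$, we get $4^t\mathbb P[A_t]\le3|\mathcal F|$ for all $t\le R$.

It follows that $2^R\mathbb P[A_R]\le n^{-2k}$ and $\mathbb E[Z_I^2]\le3R|\mathcal F|$. Only $\tilde O(1)$ of the $Z_I$ are nonzero, so the Cauchy–Schwarz inequality gives the last claim. □

**Theorem 1.** *Suppose that for every coloring, a box test can be answered correctly w.h.p. in time $T\ge m$. Then an ε-estimate can be computed w.h.p. in time $\tilde O(T/\varepsilon^2)$.*

*Proof.* Choose a uniformly random coloring. An instance containing $e$ is represented in $\mathcal F_e$ with probability $p=2(k-2)!/k^k$.

Split each color class into $O(\log n)$ groups in which vertex weights differ by at most a factor of two. Run Algorithm 1 on each box formed from these groups. Put
$$Y_e=p^{-1}\sum_{I\in\mathcal F_e}a(I\cup e)Z_I,$$
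with $Y_e=0$ if $e$ is not a root.

Lemma 3 gives $(1-\varepsilon/2)w_e\le\mathbb E[Y_e]\le w_e$. Within one box, instance weights differ by a factor of at most $2^k$. So Lemma 3 and the triangle inequality in $L_2$ give $\mathbb E[Y_e^2]=\tilde O(w_e^2)$.

By Chebyshev's inequality, the mean of $\tilde O(\varepsilon^{-2})$ independent copies of $Y_e$ is within $\varepsilon w_e$ of $w_e$ with probability at least $3/4$. The median of $O(\log n)$ such means is accurate for all edges w.h.p. □

**Theorem 2.** *Consider a kernel that α-approximates the minimum edge-cut weight, or the minimum conductance, over a fixed family of partitions. Run on an ε-estimate, it returns an $\alpha(1+O(\varepsilon))$-approximation for the exact weights. Also, the modularity of every partition changes by $O(\varepsilon)$.*

*Proof.* Every sum of edge weights is preserved within a factor $1\pm\varepsilon$. The edge-cut weight is such a sum, and conductance is a ratio of such sums. Modularity is the fraction of weight inside the parts minus the sum of their squared volume fractions. Both terms lie in $[0,1]$ and change by a factor $1\pm O(\varepsilon)$. □

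## IV. Box Tests on Arbitrary Graphs

Recognizing an induced instance involves all $\binom k2$ vertex pairs, which is why exact counting behaves like clique counting. A box test only needs to know whether a sum is nonzero. This lets us choose coefficients that cancel the most expensive terms, in the spirit of the detection algorithms of [9], [10], [21].

### A. Cancelling Dense Patterns

We work in a field of characteristic two whose size is a large polynomial in $n$. A *pattern* is a graph on the set of *positions* $[k]$, and a *copy* is a pattern isomorphic to $Q$. A tuple $x\in V_1\times\dots\times V_k$ induces the pattern $\{ij:x_ix_j\in E(G)\}$. Write $F^+$ for the pattern $F$ with the edge $12$ added.

Take a variable $y_e$ for each root and a variable $z_v$ for each vertex. Define
$$\mathrm{Hom}_F=\sum_x y_{x_1x_2}z_{x_3}\cdots z_{x_k},$$
where $x$ ranges over the tuples whose induced pattern contains $F^+$.

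Assign a coefficient $c_P$ to every copy $P$, with $c_P\ne0$ whenever $12\in P$. Put
$$\gamma_F=\sum_{\text{copies }P\subseteq F}c_P,\qquad f=\sum_F\gamma_F\,\mathrm{Hom}_F .$$

Suppose that $x$ induces a pattern $U$ containing $12$. The coefficient of its monomial in $f$ is $\sum_{P\subseteq U}c_P2^{|E(U)|-|E(P)|}$. This equals $c_U$ if $U$ is a copy, and zero otherwise. Hence
$$\text{the monomials of }\partial f/\partial y_e\text{ correspond exactly to the tuples of }\mathcal F_e.\tag{1}$$
Every $F$ with $\gamma_F\neq0$ contains a copy, so it is connected.

**Example 1.** Let $Q$ be the three-vertex path, let $uv$ be a root, and let $A$ be the adjacency matrix. The two copies containing $12$ have indicators $A_{ux}(1-A_{vx})$ and $A_{vx}(1-A_{ux})$. In characteristic two their sum is $A_{ux}+A_{vx}$, which has no triangle term.

**Lemma 4.** *The coefficients can be chosen so that every $F$ with $\gamma_F\ne0$ has the following property.*

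*(i) If $Q$ is not complete, then $F^+$ is not complete.*

*(ii) If $Q$ is twin-free, then no two positions outside $\{1,2\}$ are twins in $F^+$.*

*The two parts may use different coefficients.*

*Proof.* (i) Some two adjacent vertices of $Q$ are not twins. Otherwise all closed neighborhoods would coincide by connectivity, and $Q$ would be complete. Placing these two vertices at positions 1 and 2, in both orders, gives two distinct copies containing $12$.

The field has more than two elements, so we can give all copies containing $12$ nonzero coefficients that sum to zero. Give the other copies coefficient zero. Then $\gamma_{K_k}=0$, and $\gamma_F\ne0$ implies $F=F^+$.

(ii) Take $c_P=1$ for all copies. If $F$ has twins, exchanging them is an involution on the copies contained in $F$. It has no fixed point, because $Q$ is twin-free. So $\gamma_F=0$. Finally, adding the edge $12$ does not change the neighborhood of any other position. □

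### B. Evaluating the Remaining Patterns

Call a vertex of $G$ *high* if its degree exceeds $\sqrt m$, and *low* otherwise. There are at most $2\sqrt m$ high vertices. Fix a connected pattern $F$ containing $12$. We split $\mathrm{Hom}_F$ into $2^k$ sums by declaring each position high or low, and we fix one such declaration. Below, neighbors and degrees of positions refer to $F$, and $N[K]$ is the closed neighborhood of $K$.

For $S\subseteq[k]$, a low position of $S$ is *lonely in $S$* if it has no low neighbor in $S$. Match as many lonely positions as possible to distinct high neighbors in $S$. The *cost* of $S$ is $|S|$ plus the number of lonely positions left unmatched.

A set is *$s$-cheap* if it is contained in a set of cost at most $s$. We will often use the following fact:
$$\text{if }K\text{ is a connected set of low positions, then }N[K]\text{ has cost }|N[K]|.\tag{2}$$
Indeed, the low positions of $N[K]$ are connected, and if there is only one, it has a high neighbor.

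**Definition 4** (Split). An $s$-split is a set $X\subseteq[k]$ such that $[k]\setminus X$ is $s$-cheap and $N[K]$ is $s$-cheap for every component $K$ of $F[X]$.

**Lemma 5.** *Given an $s$-split with $s\ge2$, an arithmetic circuit for the chosen part of $\mathrm{Hom}_F$ can be built in time $\tilde O(m^{s/2})$.*

*Proof.* For a set $S$ of cost at most $s$, we list candidate assignments of vertices to $S$ as follows.

- A component of $t\ge2$ low positions has $O(m^{t/2})$ choices. Choose an edge for two adjacent positions, then extend along a spanning tree.
- A matched pair has $O(m)$ choices, and so does an unmatched lonely position.
- Every other high position has $O(\sqrt m)$ choices.

The list has length $O(m^{s/2})$ and contains the restriction of every tuple in the sum. By projecting and removing duplicates, we get such a list for every $s$-cheap set.

Each summand is a product of variables and edge indicators. For each component $K$, multiply the factors that involve $K$. Sum these products over the list for $N[K]$, grouped by the assignment to $N[K]\setminus K$. This gives a table indexed by positions outside $X$. Finally, sum over the list for $[k]\setminus X$, multiplying the remaining factors by the appropriate table entries. □

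**Lemma 6.** *If $F$ is connected and not complete, it has a $(k-1)$-split.*

*Proof.* Suppose that for some $p$, the set $J$ of positions lonely in $[k]\setminus\{p\}$ has at least two elements. Take $X=J$. This set is independent, so $N[j]$ is cheap for each $j\in J$ by (2). Only $p$ can be lonely in $[k]\setminus J$, so that set has cost at most $(k-2)+1$.

Otherwise, each set $[k]\setminus\{p\}$ has at most one lonely position. The set is then cheap unless that position has $p$ as its only neighbor.

If $F$ has a low position $p$ of degree one, take $X=\{p\}$. Here $N[p]$ is cheap by (2). No position has $p$ as its only neighbor, since $F$ is connected and $k\ge3$.

If $F$ has no such position, all sets of size $k-1$ are cheap. Take $X=\{x\}$ for any non-edge $xx'$. □

**Lemma 7.** *Let $F$ be connected with $k\ge10$, and suppose that no two positions outside $\{1,2\}$ are twins. Then $F$ has a $(k-2)$-split.*

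*Proof.* **Case 1: for some pair $\{p,q\}$, the set $J$ of positions lonely in $[k]\setminus\{p,q\}$ has at least three elements.** The set $J$ is independent, so $N[j]$ is cheap for each $j\in J$ by (2). Only $p$ and $q$ can be lonely in $[k]\setminus J$.

Thus $X=J$ works unless $|J|=3$ and both $p$ and $q$ are lonely and unmatched. In that event, $p$ and $q$ are low and all their neighbors lie in $J$.

- If $p$ and $q$ have a common neighbor $j$, take $X=J\setminus\{j\}$.
- Otherwise, choose a neighbor $j$ of $p$ and take $X=(J\setminus\{j\})\cup\{q\}$. The closed neighborhood of the component of $q$ misses $p$ and $j$, so it is cheap by (2).

In both cases $[k]\setminus X$ has at most $k-2$ positions, none of them lonely.

**Case 2: removing any pair leaves at most two lonely positions.** Call a position *small* if it is low and has degree at most three. After a pair is removed, a lonely position that is not small still has two high neighbors. So the complement of a pair is cheap unless it has a small lonely position.

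*(a) There are at least two small positions $p,q$.* Take $X=\{p,q\}$ if its complement has no small lonely position. Otherwise add one such position to $X$. The complement then has $k-3$ positions, at most one of them lonely, so it is again cheap. Every component $K$ of $F[X]$ consists of at most three small positions. Hence $|N[K]|\le2|K|+2\le8\le k-2$, and (2) applies.

*(b) There is exactly one small position $j$.* The complement of every pair containing $j$ is cheap. The position $j$ has at least six non-neighbors. If each of them were adjacent to every position except $j$, they would be pairwise twins, which is excluded. So some non-neighbor $x$ of $j$ has a second non-neighbor $x'$. Take $X=\{j,x\}$. Then $N[x]\subseteq[k]\setminus\{j,x'\}$, and $N[j]$ is cheap by (2).

*(c) There is no small position.* All sets of size $k-2$ are cheap. It suffices to take for $X$ a non-adjacent pair in which each member has another non-neighbor.

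Suppose that no such pair exists. Then the complement of $F$ is a disjoint union of stars and isolated vertices. Every star contains twins, and any two isolated vertices are twins. So the components that avoid $\{1,2\}$ hold at most one position in total. At most two components meet $\{1,2\}$, and each has at most a center and one leaf outside $\{1,2\}$. This gives $k\le7$, a contradiction. □

**Theorem 3.** *On every vertex-weighted graph, an ε-estimate can be computed w.h.p. in time*

*(i) $\tilde O(m^{(k-1)/2}/\varepsilon^2)$ if $Q$ is not complete;*

*(ii) $\tilde O(m^{(k-2)/2}/\varepsilon^2)$ if $Q$ is twin-free and $k\ge10$;*

*(iii) $\tilde O(n^\omega/\varepsilon^2)$ if $k=4$ and $Q\ne K_4$, where ω is the exponent of any bilinear matrix multiplication algorithm over $\mathbb F_2$.*

*Proof.* For (i) and (ii), Lemmas 4–7 give a circuit for $f$ of size $\tilde O(m^{(k-1)/2})$ and $\tilde O(m^{(k-2)/2})$, respectively. For (iii), every relevant $F^+$ has a non-edge $ij$. Summing out $x_i$ is one matrix product indexed by the other two positions, and so is summing out $x_j$.

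To test a box, set $z_v=0$ outside it and choose $z_v$ uniformly at random inside it. By the Baur–Strassen theorem [12], all first partial derivatives of a circuit can be evaluated with a number of operations linear in its size. By (1) and the Schwartz–Zippel lemma, w.h.p. $\partial f/\partial y_e$ evaluates to a nonzero value exactly when $\mathcal F_e$ meets the box. Apply Theorem 1. □

In a uniformly random graph on $k$ vertices, a given pair are twins with probability $2^{2-k}$. So part (ii) covers a $1-o(1)$ fraction of motifs as $k$ grows. It also covers every path and cycle with $k\ge10$.

## V. Box Tests on Graphs of Small Degeneracy

Social networks tend to have large maximum degree but much smaller degeneracy. On such graphs, random separation [13] removes the non-edge constraints altogether.

**Definition 5** (Dag Treewidth [14]). The dag treewidth $\tau(Q)$ is the least $t$ with the following property. For every acyclic orientation of $Q$, there is a tree decomposition of $Q$ in which each bag is the set of vertices reachable from at most $t$ sources.

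**Lemma 8** (Bera, Pashanasangi and Seshadhri [15]). *$\tau(Q)=1$ if and only if $Q$ has no long hole.*

**Theorem 4.** *On vertex-weighted graphs of degeneracy at most $d$, an ε-estimate can be computed w.h.p. in time $\tilde O(d^km^{\tau(Q)}/\varepsilon^2)$. If $Q$ has no long hole, this is $\tilde O(d^km/\varepsilon^2)$.*

*Proof.* Compute a degeneracy order in linear time. To test a box, delete the vertices of $V_3,\dots,V_k$ that lie outside it. Then handle each copy $P$ containing $12$ by repeating the following trial.

Mark every vertex independently with probability $p=1/(2kd)$. Retain a marked vertex of $V_i$ if it has fewer than $k$ marked out-neighbors, and none of them lies in a class $V_j$ with $j\ne i$ and $ij\notin P$.

If a tuple of retained vertices contains all edges of $P$, it induces exactly $P$, because the earlier endpoint of an extra edge would not have been retained. Conversely, a tuple inducing $P$ is retained whenever its $k$ vertices are marked and their at most $kd$ other out-neighbors are not. This has probability at least $p^k/2$. So $O(d^k\log n)$ trials suffice for all roots w.h.p.

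It remains to find the roots that extend to a retained tuple containing $P$. Every such tuple orients $P$ acyclically, so we treat each acyclic orientation in turn, using its decomposition from Definition 5.

Retained vertices have fewer than $k$ retained out-neighbors. So each bag has $O(n^{\tau(Q)})$ assignments that respect the colors and the oriented edges, and we can list them from the images of its sources. Two semijoin passes over the tree [18] leave exactly the assignments that extend to all of $P$. Some bag contains the edge $12$, and it supplies the required roots.

Each trial takes $\tilde O(m^{\tau(Q)})$ time. Apply Theorem 1 and Lemma 8. □

## VI. Lower Bounds

The sum $\sum_ew_e$ equals $|E(Q)|$ times the total weight of all instances. An estimate therefore approximates this total as well. When looking for a $t$-clique in a graph Γ, we may assume that Γ is $t$-partite, at the price of a constant factor in size.

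### A. Arbitrary Graphs

The first statement is a standard inclusion–exclusion argument (compare [20]). We include it for completeness.

**Theorem 5.** *For every $Q$, detecting a $k$-clique in a graph with $m$ edges reduces to $O(1)$ exact weight computations on unweighted graphs with $O(m)$ edges. If $Q=K_k$, one $\frac12$-estimate suffices.*

*Proof.* For a set $D$ of pairs of parts, let $\Gamma_D$ keep only the edges between those pairs. Sum the instance counts of the graphs $\Gamma_D$ with signs $(-1)^{|D|}$.

A $k$-set with no edge between some pair of parts contributes zero, because adding or removing that pair changes only the sign. Any other $k$-set is a clique and contributes $(-1)^{|E(Q)|}k!/|\mathrm{Aut}(Q)|$. The claim for $K_k$ is immediate. □

Under the clique hypothesis, Theorems 3(i) and 5 give our first dichotomy: *among combinatorial algorithms, estimation in time $O(m^{k/2-\delta})$ for some $\delta>0$ is possible exactly for the non-complete motifs, while exact computation in such time is possible for none.* The next theorem limits further savings.

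**Theorem 6.** *Detecting a $t$-clique on $n$ vertices reduces in $\tilde O(n^2)$ time to one $\frac12$-estimate on $O(n)$ vertices in each of the following cases.*

*(i) $t=k-1$, where $k=4$ or $Q$ contains $K_{k-1}$. The constructed graph is unweighted.*

*(ii) $t=k-\lceil10\log k\rceil$, for a $1-o(1)$ fraction of the labeled motifs as $k\to\infty$. The constructed graph is vertex-weighted.*

*Proof.* (i) Dalirrooyfard, Vuong and Vassilevska Williams [19] reduce $t$-clique detection, within these size and time bounds, to induced detection of any fixed pattern containing $K_t$. By complementation, the same holds for patterns with $t$ independent vertices. This leaves the four-vertex cycle and path. Let Γ have parts $A,B,D$.

For the cycle, turn $A$ and $B$ into cliques, complement the edges between them, and join a new vertex ρ to $A\cup B$. An induced four-cycle passes through ρ exactly when Γ has a triangle.

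For the path, turn $A\cup B$ into one clique, complement the edges between $B$ and $D$, and join ρ to $B$. Every induced four-vertex path now has its middle edge in the clique and its ends in $D\cup\{\rho\}$. So for $u\in A$ and $v\in B$, we have $w_{uv}>0$ exactly when $u$ and $v$ have a common neighbor in Γ.

(ii) Let $Q$ be a uniformly random graph on $[k]$, which is connected with probability $1-o(1)$. Let $S$ consist of its first $s=\lceil10\log k\rceil$ vertices. With probability at least $1-k^22^{-s}$, the other vertices have distinct neighborhoods in $S$.

We claim that with probability $1-o(1)$, the identity is the only induced embedding of $Q[S]$ in $Q$. At most $k^{2u}$ injections $S\to[k]$ move exactly $u$ vertices. Each moves at least $u(s-2)/2$ unordered pairs. The moved pairs form paths and cycles under the injection, so preserving adjacency imposes at least $u(s-2)/4$ independent binary conditions. The claim follows from $\sum_{u\ge1}(k^22^{-(s-2)/4})^u=o(1)$.

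Index the parts of Γ by $[k]\setminus S$. Add a copy of $Q[S]$, and join each vertex of part $i$ to the neighbors of $i$ in $S$. For a pair of vertices in parts $i\ne j$, use the adjacency of $ij$ in $Q$ if the pair is an edge of Γ, and the opposite adjacency otherwise.

By the two properties above, the instances that contain $S$ correspond exactly to the $t$-cliques of Γ. Let $n'$ be the number of vertices. Give weight $N=10(n')^k$ to each vertex of $S$, and weight one to the rest. The total instance weight is at least $N^s$ if a clique exists, and at most $N^s/10$ otherwise. □

### B. Graphs of Bounded Degeneracy

Subdividing the edges of a triangle instance produces long holes, as in [15], [16]. Those papers then use exact counts to cancel unwanted copies of the motif. Estimates do not allow such cancellation. We use vertex weights instead, together with the fact that all induced copies have the same number of edges.

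Recall that a graph is a *core* if every homomorphism from it to itself is an automorphism.

**Theorem 7.** *Let $Q$ have a long hole. Detecting a triangle in a graph with $m$ edges reduces in $\tilde O(m)$ time to one $\frac12$-estimate on a vertex-weighted graph with $O(m)$ edges and degeneracy at most $k$. If $Q$ is a core, vertex weights are not needed.*

*Proof.* Let $C$ be a hole of length $h\ge6$, and let $S=V(Q)\setminus C$. Choose $c_1,c_2,c_3$ on $C$ so that the three arcs between them have lengths $\lfloor h/3\rfloor$ or $\lceil h/3\rceil$, with the arc $c_1c_2$ a shortest one.

Let Γ have parts $A_1,A_2,A_3$. Replace each edge between $A_i$ and $A_j$ by a path as long as the arc $c_ic_j$. Call the result $\Gamma'$, and let $\pi:\Gamma'\to C$ be the natural projection.

A triangle of Γ becomes an $h$-cycle. Every other cycle gets length at least $4\lfloor h/3\rfloor$, which exceeds $h$ unless $h=8$. For $h=8$ the arcs have lengths $2,3,3$, so such a cycle has length at least eight, with equality only if it avoids $A_3$. We obtain two facts.

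- Any $h$ vertices of $\Gamma'$ span at most $h$ edges, with equality only if they form an $h$-cycle.
- An $h$-cycle that meets $A_3$ comes from a triangle.

Form $G$ by adding a copy of $Q[S]$ and joining each $x\in\Gamma'$ to the neighbors of $\pi(x)$ in $S$. Let $\sigma(x)$ be the number of these neighbors. Order the subdivision vertices first and $S$ last. Every vertex then has at most $|S|+2\le k$ later neighbors.

Let $G$ have $n$ vertices, and put $N=10n^k$. Give each vertex $v$ the weight $N^{k^2+b(v)}$, where
$$b(v)=k^3+k\quad(v\in S),\qquad b(x)=-k\,\sigma(x)+\mathbb 1[x\in A_3]\quad(x\in\Gamma').$$
An instance $I$ has weight $N^{k^3+b(I)}$, where $b(I)=\sum_{v\in I}b(v)$. Let $\beta\le k^2$ be the number of edges of $Q$ between $S$ and $C$. A triangle of Γ yields an instance with
$$b(I)=b^*:=(k^3+k)|S|-k\beta+1 .$$

Suppose now that Γ has no triangle, and let $I$ be any instance. If $I$ misses a vertex of $S$, then
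$$b(I)\le(k^3+k)(|S|-1)+k\le b^*-1 .$$
Otherwise $J=I\setminus S$ has $h$ vertices, which span $e(J)$ edges. Since $I$ spans exactly $|E(Q)|$ edges, we have $\sum_{x\in J}\sigma(x)=\beta+h-e(J)$. Hence
$$b(I)=b^*-1-k\,(h-e(J))+|J\cap A_3| .$$
If $e(J)<h$, this is at most $b^*-1$. If $e(J)=h$, then $J$ avoids $A_3$, and the same bound holds.

So the total instance weight is at least $N^{k^3+b^*}$ when Γ has a triangle, and at most one tenth of this otherwise. A $\frac12$-estimate distinguishes the two cases.

Finally, let $Q$ be a core. Extended by the identity on $S$, the map π is a homomorphism from $G$ to $Q$. It therefore maps every instance isomorphically onto $Q$. So every instance contains an $h$-cycle of $\Gamma'$ that meets $A_3$, and no weights are needed. □

Under the triangle hypothesis, Theorems 4 and 7 give our second dichotomy: *a motif admits near-linear estimation on all vertex-weighted graphs of bounded degeneracy exactly when it has no long hole.*

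## VII. Related Work

**Motif-based Partitioning.** The weighted-graph workflow appears in [2], [3], and its sampled version in [1]. Kapralov et al. [4] construct sparse subgraphs that preserve non-induced motif cuts, using enumeration or exact counting. They also show that such subgraphs need not exist for induced motifs. Samplers such as [1], [22] work well when instances are frequent, whereas our bounds do not depend on frequency.

**Approximate Counting from Decision.** Dell, Lapinskas and Meeks [6] reduce approximate counting to colorful decision with adaptive queries. Addanki, McGregor and Musco [7] give a non-adaptive method for counting pairs, with $\varepsilon^{-5}$ dependence, based on subsampling and recovering heavy vertices. Sheffield, Vassilevska Williams and Xi [8] study oracles that answer for all roots at once, and note that these can approximate all rooted counts. Theorem 1 belongs to this line of work. Its own ingredient is the per-tuple stopping rule, which combines with direct checks of candidates to give $\varepsilon^{-2}$ dependence.

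**Induced Pattern Detection.** Cancelling the clique term is an established detection technique [9], [10], [21], and Theorem 3(iii) extends the detection bound of [9] to all edge weights. Bläser, Komarath and Sreenivasaiah [10] detect every pattern other than the complete and empty graphs combinatorially in time $O(n^{k-1})$. They reach $O(n^{k-2})$ for paths and cycles.

For sparse graphs, Agrawal and Komarath [11] treat patterns on five to seven vertices by case analysis, in many cases faster than Theorem 3(i). For the path and cycle on $2t$ vertices, they obtain $\tilde O(m^{t-1})$ and $\tilde O(nm^{t-1})$ in bipartite graphs. For $t\ge5$, Theorem 3(ii) gives $\tilde O(m^{t-1})$ for both in all graphs.

**Graphs of Bounded Degeneracy.** Long holes are the known obstacle to counting homomorphisms in near-linear time [15], [16]. For exact induced counting the tractable class is much smaller, and it already excludes the six-vertex path [16]. Bressan and Roth [17] show that exact induced counting is governed by the independence number of the motif. They give approximation schemes for induced counts when the induced matching number is bounded. Theorem 4 needs only bounded dag treewidth, so it also covers paths and trees of every size. Theorem 7 provides hardness that survives approximation.

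## VIII. Conclusion and Future Work

We have shown that sampling gives a worst-case advantage in MGP, and we have located its limits under standard hypotheses. For combinatorial algorithms on arbitrary graphs, cliques are the only motifs without a polynomial saving. On vertex-weighted graphs of bounded degeneracy, long holes are the only obstacle to near-linear time.

Three questions remain. First, Theorem 7 does not settle unweighted graphs when the motif has a long hole but is not a core. Second, for typical motifs, Theorems 3(ii) and 6(ii) leave a gap of $O(\log k)$ in the exponent. Third, our polylogarithmic factors are large and we report no experiments, so the practical value of these algorithms is still to be tested.
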